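\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
{\Large \textbf{Finite alternance for single hidden layer neural networks with fixed weights}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} \textit{For networks with two fixed weights, we prove that the approximation error of a typical Lipschitz or $C^2$ function on a parallelepiped adapted to the weights is given by a single closed path. For three or more weights, there is an open set of Lipschitz functions whose error is not attained on any finite set of points. For five or more weights in the plane, there is such an open set of $C^2$ functions.}

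\bigskip

\centerline{\textbf{1. INTRODUCTION}}

\bigskip

A \textit{single hidden layer neural network} is a function on $\R^d$ of the form
\begin{equation*}
\sum_{i=1}^{n}c_i\,\sigma(\mathbf{w}^i\cdot\x-\theta_i).\tag{1.1}
\end{equation*}
If the \textit{activation function} $\sigma$ is continuous and is not a polynomial, these networks are dense in $C(Q)$ for every compact set $Q$ \cite{LLPS}. Suppose, however, that the \textit{weights} $\mathbf{w}^i$ must be taken from a fixed list $\ba^1,\dots,\ba^r$. Then density is lost on every convex body of dimension $d\ge2$, and one wants to know the error $E(f)$ that remains however many neurons are used.

For two weights, Ismailov \cite{Is22} proved under certain hypotheses that $E(f)$ is the supremum of the alternating averages of $f$ over closed paths. Formulas of this kind go back to Diliberto and Straus \cite{DS}. The proof in \cite{Is22} separates two cases. In the first, a closed path attains the supremum. The error is then an alternating average of finitely many values of $f$, as in Chebyshev's theorem. In the second, there is an infinite extremal path, and the error is obtained as a limit. The explicit computations of \cite{Is22} belong to the first case. They concern functions whose mixed derivative has constant sign, for which four points suffice \cite{RS}. That paper ends with the question of what happens for more than two weights.

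In this paper, we ask whether the error of a \textit{typical} function is attained on finitely many points. The answer depends on the number $r$ of weights, which we assume to be pairwise linearly independent.

\begin{itemize}
\item For $r=2$, on a parallelepiped adapted to the weights, it is attained on a unique closed path for an open dense set of Lipschitz functions, and for an open dense set of $C^2$ functions. In the latter case a network with finitely many neurons also attains it (Theorem 2.1).
\item For any $r\ge3$ weights and any convex body, there is a nonempty open set of Lipschitz functions for which no finite set of points attains the error (Theorem 3.1).
\item For any $r\ge5$ weights in the plane, there is such an open set in $C^2$ (Theorem 3.2). In particular, it contains polynomials.
\end{itemize}
Thus in the Lipschitz class a finite alternance is typical for two weights and for no larger number. For a typical function in either of the last two open sets, no best approximating network exists (Corollary 3.1). The conditions on $\sigma$ are given in the statements.

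Earlier work on more than two directions includes Golomb's formula \cite{Go}, which expresses the error of approximation by $\sum g_i(x_i)$ on a product set as a supremum over finite configurations; see \cite{IsB} for a proof. It does not say when the supremum is attained. Sternfeld \cite{St} showed by examples that for sums of three algebras finitely supported measures do not always suffice to decide representability. Our negative results are of a different kind: the domain is any convex body, the directions are arbitrary, and the failure survives all small perturbations of $f$.

The closest relatives of Theorem 2.1 are found in dynamics. Contreras \cite{Co1} proved that a typical Lipschitz function over an expanding map is optimized by a periodic orbit. Ma\~n\'e's analogous conjecture for Lagrangians was established in the $C^2$ topology on surfaces in \cite{Co2}; see also the recent preprints \cite{Au1,Au2} on the $C^2$ problem. Two-point interactions on an interval were treated in \cite{KMS} under a twist condition, which corresponds to the sign condition of \cite{RS}. Theorem 2.1 assumes no expansion, convexity or twist, and extremal paths may meet the boundary. Its density part follows the general plan of \cite{Co1,Co2}, and we take the splitting argument from Huang, Lian, Ma, Xu and Zhang \cite{HLMXZ}. Lemma 2.2 below replaces the closing lemma of Bressaud and Quas \cite{BQ} used there. We know of no earlier versions of Theorems 3.1 and 3.2.

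\bigskip

\centerline{\textbf{2. THE MAIN RESULT FOR TWO WEIGHTS}}

\bigskip

Throughout the paper, $Q\subset\R^d$ is a convex body, $d\ge2$, and $\|\cdot\|$ is the uniform norm on $Q$. Let $\mathcal N(\sigma)$ be the set of networks (1.1) with weights among $\ba^1,\dots,\ba^r$. As in \cite{Is22}, we assume that $\sigma$ is continuous and not \textit{mean periodic}, that is, its translates span a dense subspace of $C(\R)$ \cite{Sch}. Then $\mathcal N(\sigma)$ is dense in the space of ridge sums
\[
\mathcal R=\Big\{\sum_{i=1}^r g_i(\ba^i\cdot\x):\ g_i\in C(\R)\Big\},
\]
and so $E(f)=\dist(f,\mathcal N(\sigma))=\dist(f,\mathcal R)$. We call the $g_i$ \textit{profiles}.

\bigskip

\textbf{Definition 2.1.} \textit{A signed measure $\mu$ on $Q$ is annihilating if $\int v\,d\mu=0$ for all $v\in\mathcal R$. It is extremal for $f$ if, in addition, it has total variation $1$ and $\int f\,d\mu=E(f)$. The function $f$ has a finite alternance if some extremal measure has finite support.}

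\bigskip

Extremal measures exist by the Hahn--Banach theorem. The following standard criterion is immediate from the identity $\int f\,d\mu=\int(f-v)\,d\mu$ (see \cite{Kh} for background).

\medskip

(C) \textit{Let $v\in\mathcal R$ and $\|f-v\|\le e$, where $e>0$. Then $E(f)=e$ if and only if some annihilating measure $\mu$ of total variation $1$ has its parts $\mu^\pm$ carried by the sets $\{f-v=\pm e\}$. In that case, such measures are exactly the extremal ones.}

\medskip

Put $X_1=\mathrm{Lip}(Q)$ and $X_2=C^2(Q)$. The norm $\|f\|_1$ is the maximum of $\|f\|$ and the Lipschitz constant of $f$. The norm $\|f\|_2$ is the maximum of $\|f\|_1$ and the supremum of the operator norm of the Hessian. The letter $s$ stands for $1$ or $2$.

In the rest of this section $r=2$, and
\begin{equation*}
Q=\{\x:\ c_i\le \mathbf b^i\cdot\x\le d_i,\ i=1,\dots,d\},\tag{2.1}
\end{equation*}
where $\mathbf b^1=\ba^1,\mathbf b^2=\ba^2,\mathbf b^3,\dots,\mathbf b^d$ is a basis. After an affine change of variables, $Q=[0,1]^d$ and $\mathcal R$ consists of the sums $g(x_1)+h(x_2)$.

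\bigskip

\textbf{Definition 2.2.} \textit{A sequence $(\p_k)$ in $Q$ is a path if $\p_k$ and $\p_{k+1}$ have the same first coordinate for odd $k$ and the same second coordinate for even $k$. This common value $t_k$ is the $k$-th link. A closed path of even length $n$ is an $n$-periodic path. It is simple if the links of the same parity within one period are distinct.}

\bigskip

For the history of paths, also known as bolts of lightning, see \cite{IsB,Kh}. We allow consecutive points to coincide, so that closed paths of a given length form a compact set. Put $\epsilon_k=(-1)^{k+1}$. For a closed path $p$ of length $n$, define
\[
G_p(f)=\frac1n\sum_{k=1}^n\epsilon_kf(\p_k),\qquad A_f(p)=n\big(E(f)-G_p(f)\big).
\]
Alternating sums of a function $v\in\mathcal R$ along a path telescope. Hence $G_p(v)=0$, and the \textit{defect} $A_f(p)$ is nonnegative. We call $p$ \textit{extremal} if its defect is zero.

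If $\sum_{k=1}^n\epsilon_kb_k=0$, then the system
\begin{equation*}
u_{k-1}+u_k=b_k\tag{2.2}
\end{equation*}
has an $n$-periodic solution depending linearly on $(b_k)$. On a simple path we can prescribe $u_k$ as the value of the relevant profile at $t_k$, and so interpolate the data $b_k$ by a ridge sum. In particular, if $p$ is simple and its points are distinct, then every annihilating measure carried by $p$ is a multiple of $G_p$.

We need three more preparations. Fix $f_0\in X_s$ with $E(f_0)>0$. Choose a ball $\mathcal B$ about $f_0$ and a number $M\ge1$ such that $\|f\|_s\le M$ and $E(f)\ge1/M$ on the concentric ball of twice the radius. In Lemmas 2.1--2.3, the letter $C$ denotes constants depending only on $M$ and $d$.

First, each such $f$ has a best approximation $v=g(x_1)+h(x_2)$ with $M$-Lipschitz profiles (cf.\ \cite{DS}). Indeed, in any approximant we may replace $g(t)$ by the midpoint of the range of $f-h$ on $\{x_1=t\}$, and then treat $h$ likewise. This does not increase the error, and it makes both profiles $M$-Lipschitz. After normalizing $g(0)=0$, the Arzel\`a--Ascoli theorem applies. Put
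\[
D^\pm=E(f)\mp(f-v),
\]
and write $D_k=D^+$ for odd $k$ and $D_k=D^-$ for even $k$. These functions are nonnegative and $3M$-Lipschitz, and $A_f(p)=\sum_{k=1}^nD_k(\p_k)$.

Second, there is an \textit{infinite extremal path} $(\q_k)_{k\ge1}$, that is, one with $D_k(\q_k)=0$ for all $k$; it may be periodic (cf.\ \cite{Is17}). This follows from (C), because the supports of $\mu^+$ and $\mu^-$ have the same projections on each of the first two axes.

Third, we describe our perturbations. Since $D^++D^-=2E(f)$, the sets $\{D^\pm\le E(f)/2\}$ are at distance at least $1/(3M^2)$ from each other. Choose a smooth $\chi$ equal to $\pm1$ on them, with $|\chi|\le1$ and $\|\chi\|_2\le C$. For a function $0\le\psi\le1$ and a number $0<\tau\le 1/(4M)$, put
\begin{equation*}
F=f-\tau\chi\psi,\qquad \widetilde D^\pm=E(f)\mp(F-v).\tag{2.3}
\end{equation*}
Then
\begin{equation*}
\widetilde D^\pm\ge\min\big(D^\pm+\tau\psi,\ E(f)/4\big)\ge\tau\psi.\tag{2.4}
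\end{equation*}
If $(\q_k)$ is an infinite extremal path for $F$, telescoping gives
\begin{equation*}
\lim_{L\to\infty}\frac1L\sum_{k=1}^L\widetilde D_k(\q_k)=E(f)-E(F).\tag{2.5}
\end{equation*}

\bigskip

\textbf{Lemma 2.1.} \textit{Let $t_i$ and $t_j$, $i<j$, be links of the same parity of a path, and let $\delta=|t_i-t_j|\le1/3$. Then some closed path of length $j-i$ has defect at most}
\[
2\sum_{k=i}^{j+1}D_k(\p_k)+3M\delta^s.
\]

\begin{proof}
We can close $(\p_{i+1},\dots,\p_j)$ by changing the coordinate $t_i$ of $\p_{i+1}$ to $t_j$, or by changing the coordinate $t_j$ of $\p_j$ to $t_i$. For $s=1$, either choice works.

Let $s=2$. Since $\delta\le1/3$, one of the numbers $2t_i-t_j$ and $2t_j-t_i$ lies in $[0,1]$. By symmetry, assume it is the first. Replace the common coordinate of $\p_i$ and $\p_{i+1}$ by $t$, and let $\phi(t)\ge0$ be the sum of $D_i$ and $D_{i+1}$ at the resulting points. The profile depending on $t$ cancels, so $|\phi''|\le2M$. Hence
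\[
\phi(t_j)\le\phi(t_j)+\phi(2t_i-t_j)\le2\phi(t_i)+2M\delta^2,
\]
and the first way of closing the path gives the bound.
\end{proof}

\bigskip

\textbf{Lemma 2.2.} \textit{Let $f\in\mathcal B$, and let $p$ be a closed path of length $n$ with $A_f(p)\le a$, where $0<a\le1/2$. Let $\tau>0$ be smaller than a constant depending only on $\mathcal B$ and $M$. Then there is $F$ with $\|F-f\|_s\le C\tau$ which has a closed path of length at most $n+144M/\tau$ and defect at most $a/2$.}

\begin{proof}
Let $K$ be the set of odd links of $p$. It has at most $k=n/2$ elements. For $s=1$, put $\psi(\x)=\dist(x_1,K)$. For $s=2$, put $\psi(\x)=(l/\pi)^2\sin^2(\pi(x_1-u)/l)$ when $x_1$ lies between consecutive points $u,u+l$ of $K$, and $\psi(\x)=\dist(x_1,K)^2$ otherwise. In both cases $\psi\in X_s$ vanishes on $p$, and
\[
\|\psi\|_s\le C,\qquad \psi(\x)\ge\tfrac13\dist(x_1,K)^s.
\]
Define $F$ by (2.3). Then $E(F)\ge G_p(F)=G_p(f)\ge E(f)-a/n$. Let $y_1,y_2,\dots$ be the odd links of an infinite extremal path for $F$. By (2.4) and (2.5),
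\begin{equation*}
\limsup_{L\to\infty}\frac1L\sum_{j=1}^L\dist(y_j,K)^s\le\frac{3a}{2k\tau}.\tag{2.6}
\end{equation*}

Define $\delta$ by $3M\delta^s=a/2$; then $\delta<1/3$. Suppose that $m>k$ is an integer and that $|y_i-y_j|>\delta$ whenever $0<j-i<m$. Then each interval of length $\delta$ is visited with upper frequency at most $1/m$. So, for each integer $l\ge1$, the inequality $\dist(y_j,K)>l\delta/2$ holds with lower frequency at least $1-lk/m$. For $y\ge0$, the number of positive integers below $y$ is at most $y^s$. Therefore the left side of (2.6) is at least
\[
\Big(\frac\delta2\Big)^s\sum_{l\ge1}\Big(1-\frac{lk}m\Big)_+\ge\Big(\frac\delta2\Big)^s\,\frac{m-k}{2k}.
\]
This gives $m-k\le72M/\tau$. Consequently $|y_i-y_j|\le\delta$ for some $i,j$ with $0<j-i\le k+72M/\tau$. Now apply Lemma 2.1 to $F$.
\end{proof}

\bigskip

\textbf{Lemma 2.3.} \textit{Every neighborhood of $f_0$ in $X_s$ contains a function with a closed extremal path.}

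\begin{proof}
Assume that $f_0$ itself has no such path. Fix a small $\eta>0$, put $H=12/\eta$, and choose $\kappa$ with $2^\kappa>2+3MH$. By compactness, there are $a_0>0$ and $0<\varepsilon<\eta$ such that all closed paths of length at most $3M/\eta$ have defect at least $a_0$ for all $f$ with $\|f-f_0\|_s\le\varepsilon$.

Lemma 2.1, applied to an infinite extremal path, gives a closed path of defect at most $1/2$ for $f_0$. Apply Lemma 2.2 successively $T$ times with $\tau=\varepsilon/(CT)$. We obtain $f$ with $\|f-f_0\|_s\le\varepsilon$, and a closed path of defect at most $2^{-T}$ and length at most $N$, where $N=O(T^2)$ as $T\to\infty$.

Among the closed paths of length $n\le N$, choose $p$ minimizing $n^\kappa A_f(p)$. Put $A=A_f(p)$ and $\rho=(HA)^{1/s}$. If $A=0$, we are done, so let $A>0$. Since $A\le N^\kappa2^{-T}$, both $A$ and $\rho$ tend to $0$ as $T\to\infty$. For large $T$ the following hold.
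\begin{enumerate}
\item[(i)] We have $n>3M/\eta$, and every closed path of length $n$ has defect at least $A$.
\item[(ii)] Links of $p$ of the same parity within one period differ by more than $\rho$. Otherwise Lemma 2.1, applied to the shorter arc between them, would give a closed path of length at most $n/2$ and defect at most $(2+3MH)A$. This contradicts the choice of $p$.
\item[(iii)] On the open ball $B_k$ of radius $\rho/2$ about $\p_k$, we have $D_k\le E(f)/2$. Together with (ii), this shows that $B_1,\dots,B_n$ are disjoint.
\end{enumerate}
Put
\[
\psi(\x)=(\rho/2)^s\,\theta\big(\dist(\x,p)^s/(\rho/2)^s\big),\qquad \theta(u)=1-(1-u)_+^3 .
\]
Then $\|\psi\|_s\le C$, $\psi=0$ on $p$, and $\psi\ge\min(\dist(\cdot,p),\rho/2)^s$. Define $F$ by (2.3) with $\tau=\eta$, so that $\|F-f_0\|_s\le C\eta$. We show that $p$ is extremal for $F$.

Let $(\q_k)$ be an infinite extremal path for $F$. Call $\q_k$ \textit{near} if it lies in a ball $B_l$ with $l\equiv k\pmod2$, and then put $\xi_k=\q_k-\p_l$. By (2.4) and (iii), for large $T$,
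\begin{equation*}
\widetilde D_k(\q_k)\ge
\begin{cases}
D_k(\q_k)+\eta|\xi_k|^s&\text{if $\q_k$ is near},\\
\eta(\rho/2)^s\ge3A&\text{otherwise}.
\end{cases}\tag{2.7}
\end{equation*}
By (ii), consecutive near points lie in consecutive balls. We claim that for any run of $L$ consecutive near points,
\begin{equation*}
\sum_{\text{run}}\widetilde D_k(\q_k)\ge(L/n-2)A.\tag{2.8}
\end{equation*}

We may assume $L>2n$. Choose a residue class modulo $n$ whose members $k_0<\dots<k_m$ in the run satisfy
\[
\sum_{j=0}^m|\xi_{k_j}|^s\le\frac1n\sum_{\text{run}}|\xi_k|^s .
\]
Here $m\ge L/n-2$, and the points $\q_{k_j}$ lie in one ball. Let $\q'_j$ be the point $\q_{k_j}$ with the coordinate it shares with its successor replaced by the same coordinate of $\q_{k_{j-1}}$, where $k_{-1}$ means $k_m$. For $j=1,\dots,m$, the points
\[
\q_{k_{j-1}+1},\ \dots,\ \q_{k_j-1},\ \q'_j
\]
form a closed path of length $n$. By (i), its defect for $f$ is at least $A$.

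Passing from the $\q_{k_j}$ to the $\q_j'$ only permutes the values of one coordinate. So it changes neither the sum of the values of $v$ nor that of any affine function. At displacement $\xi$ from the center of the ball, $f$ differs from a fixed affine function by at most $M|\xi|^s$. Hence the sum of the values of $D_{k_0}$ changes by at most $3M\sum_j|\xi_{k_j}|^s$. As all the terms are nonnegative, we get
\[
\sum_{\text{run}}D_k(\q_k)\ge mA-\frac{3M}n\sum_{\text{run}}|\xi_k|^s .
\]
Since $3M/n<\eta$, this and (2.7) prove (2.8).

Among $\q_1,\dots,\q_L$, the number of maximal runs exceeds the number of points that are not near by at most one. Thus (2.7) and (2.8) give $\sum_{k\le L}\widetilde D_k(\q_k)\ge LA/n-2A$ for every $L$. By (2.5),
\[
E(F)\le E(f)-A/n=G_p(f)=G_p(F).\qedhere
\]
\end{proof}

\bigskip

To produce best approximating networks, we need smooth profiles. Call a coordinate of a point $\p_k$ \textit{free} if it lies in $(0,1)$, and \textit{pinned} otherwise. For an increment $u$ of that coordinate, put $\omega(u)=u^2$ if it is free and $\omega(u)=|u|$ if it is pinned. For $\p_k+\xi\in Q$, put $\Omega(\xi)=\sum_j\omega(\xi_j)$. On $Q$ this is a polynomial.

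\bigskip

\textbf{Lemma 2.4.} \textit{Let $f\in X_2$ have a simple closed extremal path $p$ and a best approximation $v$. Suppose that $D^+$ and $D^-$ vanish only at the odd and even points of $p$, respectively, and that $D_k(\p_k+\xi)\ge\eta\,\Omega(\xi)$ for small $\xi$, where $\eta>0$. Then some best approximation with $C^2$ profiles has the same properties, with $\eta/2$ in place of $\eta$.}

\begin{proof}
Near the link $t_k$, the inequalities $D_k\ge0$ and $D_{k+1}\ge0$ squeeze the relevant profile between two $C^2$ functions that agree with it at $t_k$. So its value at $t_k+u$ is an affine function of $u$ plus $\epsilon_kz_k(u)$, where $z_k(u)=O(\omega(u))$. Hence
\[
D_k(\p_k+\xi)=P_k(\xi)+z_k(\xi')-z_{k-1}(\xi''),
\]
where $P_k\in C^2$, $P_k(0)=0$, and $\xi',\xi''$ are the components of $\xi$ belonging to the links $t_k,t_{k-1}$. Since $D_k\ge0$, the derivatives of $P_k$ in the free coordinates vanish at $0$. Thus $P_k=P_k^0+o(\Omega)$, where $P_k^0$ is a quadratic form in the free coordinates plus a linear form in the pinned ones.

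Let $c_k=\limsup_{u\to0}z_k(u)/\omega(u)$. Fix $\xi$, multiply its free components by $\lambda$ and its pinned components by $\lambda^2$, and divide the inequality $D_k\ge\eta\Omega$ by $\lambda^2$. Let $\lambda\to0$ through values, of either sign, along which the upper limit for $z_{k-1}$ is realized; any sequence will do if $\xi''=0$. We obtain
\[
P_k^0(\xi)+c_k\omega(\xi')-c_{k-1}\omega(\xi'')\ge\eta\,\Omega(\xi).
\]
So replacing every $z_k$ by $c_k\omega$ turns $D_k$ into a function $\widehat D_k$ satisfying $\widehat D_k\ge\frac34\eta\Omega$ near $\p_k$.

It remains to join the two sets of profiles. For small $\beta>0$, take a smooth function $\gamma:[0,\infty)\to[0,1]$ equal to $1$ near $0$ and to $0$ on $[\beta,\infty)$, with $|y\gamma'(y)|\le\beta$. Replace $z_k$ by $z_k+\gamma(\omega)(c_k\omega-z_k)$. Near $\p_k$, the new $D_k$ differs from
\[
(1-\gamma(\Omega))D_k+\gamma(\Omega)\widehat D_k
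\]
by two terms, each of size $O(\beta\omega\log(\Omega/\omega))=O(\beta\Omega)$. Away from $p$, the functions $D^\pm$ change by $O(\beta)$. For small $\beta$, the required properties therefore hold, and the new profiles are polynomials near the links. Finally, approximate them uniformly by $C^2$ functions, leaving them unchanged on fixed small neighborhoods of the links.
\end{proof}

\bigskip

\textbf{Theorem 2.1.} \textit{Let $r=2$, let $Q$ be the parallelepiped (2.1), and let $s\in\{1,2\}$. There is an open dense set $\mathcal O_s\subset X_s$ such that every $f\in\mathcal O_s$ has exactly one extremal measure, and this measure is $G_p$ for a closed path $p$. Moreover:}

\textit{1) If $f\in\mathcal O_1$, then $E(F)=G_p(F)$, with the same path $p$, for all $F$ near $f$.}

\textit{2) If $f\in\mathcal O_2$ and $\sigma\in C^2(\R)$, then there is a finite set of neurons whose span contains a best approximation from $\mathcal N(\sigma)$ to every $F$ near $f$.}

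\begin{proof}
Since $E$ is a nonzero seminorm, the functions with $E>0$ are dense. By Lemma 2.3, it suffices to find open sets with the stated properties arbitrarily close to a function $f$ that has $E(f)>0$ and a closed extremal path. Let $p$ be a shortest such path. It is simple by Lemma 2.1. Its odd and even points are distinct because $E(f)>0$.

\textbf{Case 1: $s=1$.} Replace $f$ by the function (2.3), with $\psi=\min(1,\dist(\cdot,p))$ and $\tau$ small. The error does not change, and now $D^\pm\ge c\,\dist(\cdot,p^\pm)$ for some $c>0$, where $p^+$ and $p^-$ are the sets of odd and even points of $p$.

Let $\varphi\in X_1$. By (2.2), there is $w\in\mathcal R$ with $\|w\|_1=O(\|\varphi\|_1)$ and $\varphi-w=\pm G_p(\varphi)$ on $p^\pm$. Put $e=G_p(f+\varphi)$. Then
\[
e\mp(f+\varphi-v-w)=D^\pm+\big[G_p(\varphi)\mp(\varphi-w)\big]\ge\big(c-O(\|\varphi\|_1)\big)\dist(\cdot,p^\pm).
\]
For small $\varphi$, criterion (C) shows that $G_p$ is the only extremal measure of $f+\varphi$.

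\textbf{Case 2: $s=2$.} Use (2.3) with a smooth $\psi$ that equals $\Omega$ near each $\p_k$ and is positive off $p$. After this arbitrarily small change of $f$, Lemma 2.4 applies. So we may assume that $v$ has $C^2$ profiles and that $|f-v|<E(f)$ off $p$. Moreover, at $\p_k$ the function $D_k$ has positive inward derivatives in the pinned coordinates and a positive definite Hessian in the free ones.

Choose a finite-dimensional space $W$ of $C^2$ ridge sums whose profiles can take arbitrary values and first derivatives at the links of $p$. The same interpolation is then possible, with uniform bounds, at all nearby links. Let $F$ be close to $f$, and let $v_1$ be a ridge sum whose profiles are close in $C^2$ to those of $v$.

Consider closed paths $q$ near $p$, of the same length and with the same pinned coordinates. The function $q\mapsto G_q(f)$ has a strict local maximum at $p$. Hence $G_q(F)$ has a critical point $q$ that tends to $p$ as $F\to f$. Put $e=G_q(F)$ and $R=F-v_1$. Criticality means two things. The derivatives $\partial_jR(\q_k)$ vanish for free coordinates $j\ge3$. At each free link, the derivative of $R$ in the coordinate of that link is the same at $\q_k$ and $\q_{k+1}$.

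These common derivatives are small. The numbers $R(\q_k)-\epsilon_ke$ are also small, and their alternating sum is zero. By (2.2), there is a small $w\in W$ such that, at each $\q_k$, the function $R-w$ equals $\epsilon_ke$ and has zero derivatives in all free coordinates.

Now $e-\epsilon_k(R-w)$ is close to $D_k$ in $C^2$. On a fixed neighborhood of $\p_k$, it therefore increases strictly inward in the pinned coordinates and is strictly convex in the free ones. So it is positive there except at $\q_k$. Outside these neighborhoods, $|R-w|<e$ by continuity. By (C), $G_q$ is the only extremal measure of $F$, and $v_1+w$ is a best approximation. Taking $v_1=v$ gives the required open set. Every function in it has the properties of $f$ used in this argument.

Finally, let $\sigma\in C^2(\R)$. Its translates span a dense subspace of $C^2$ on each compact interval. Otherwise a nonzero compactly supported distribution would annihilate them. Its convolution with a suitable test function would be a nonzero compactly supported measure doing the same, and $\sigma$ would be mean periodic. We can therefore choose first $W\subset\mathcal N(\sigma)$ and then $v_1\in\mathcal N(\sigma)$. This proves 2).
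\end{proof}

\bigskip

\textbf{Example.} The theorem cannot be extended to all smooth functions. Let $Q=[0,1]^2$, let $\theta\in(0,1)$ be irrational, and let $f(\x)=\phi(x_2-x_1)$. Here $\phi$ is smooth, $|\phi|\le1$, $\phi=1$ exactly at $0$, and $\phi=-1$ exactly at $\theta$ and $\theta-1$. The uniform probability measures on the diagonal and on the graph of $t\mapsto t+\theta \bmod 1$ have the same marginals. So $E(f)=1$ by (C). A closed extremal path of length $2n$ would make $n\theta$ an integer, so there is none.

\bigskip

\centerline{\textbf{3. THE MAIN RESULTS FOR MORE THAN TWO WEIGHTS}}

\bigskip

With two weights, an extremal measure can be followed from point to point along a path. We now show that additional weights can force its mass to split in half infinitely often.

Put $I=[-1,1]$, $S_1t=(t-2)/4$ and $S_2t=(t+2)/4$. We also use $\|\cdot\|_1$ for the Lipschitz norm on $I$, and write $T_*m$ for the image of a measure $m$ under a map $T$.

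\bigskip

\textbf{Lemma 3.1.} \textit{Let $\|T_k-S_k\|_1\le1/100$ for $k=1,2$. There is a unique probability measure $m$ on $I$ with}
\begin{equation*}
2m=T_{1*}m+T_{2*}m.\tag{3.1}
\end{equation*}
\textit{It has no atoms and is carried by $[-0.76,0.76]$. If $\Phi$ is Lipschitz and $\int\Phi\,dm=0$, then the equation}
\begin{equation*}
2g-g\circ T_1-g\circ T_2=\Phi\tag{3.2}
\end{equation*}
\textit{has a solution with $\|g\|_1\le C\|\Phi\|_1$, where $C$ is an absolute constant.}

\begin{proof}
The maps $T_k$ are injective contractions with disjoint images in $[-0.76,0.76]$. Existence and uniqueness of a probability measure satisfying (3.1), for any two contractions, is Hutchinson's theorem \cite{Hu}. The $2^n$ images of $I$ under compositions of length $n$ are disjoint and have mass $2^{-n}$ each, so there are no atoms. The operator $U\Phi=\frac12(\Phi\circ T_1+\Phi\circ T_2)$ preserves $\int\Phi\,dm$ and multiplies Lipschitz constants by at most $1/3$. Take $g=\frac12\sum_{j\ge0}U^j\Phi$.
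\end{proof}

\bigskip

\textbf{Theorem 3.1.} \textit{Let $r\ge3$, and let $Q\subset\R^d$ be any convex body. There are a nonempty open set $\mathcal U\subset\mathrm{Lip}(Q)$ and a measure $\mu$ without atoms such that $\mu$ is the only extremal measure of every $f\in\mathcal U$. In particular, no $f\in\mathcal U$ has a finite alternance.}

\begin{proof}
Choose a two-dimensional plane through an interior point of $Q$ on which the forms $\ba^i\cdot\x$ remain pairwise independent. Take three of their directions that are consecutive on the projective line. In suitable coordinates $(x,y)$ on the plane, these three forms are proportional to $y$, $x$ and $x+y$, and all the others are proportional to forms $y+\theta x$ with $0<\theta<1$.

For parameters $b,c,\lambda$ and for $t\in I$, put
\begin{align*}
(\alpha_1,\dots,\alpha_5)&=(t,\ t,\ b+S_1t,\ b+S_2t,\ c),\\
(\beta_1,\dots,\beta_5)&=(b+t,\ c,\ S_1t,\ S_2t,\ b+t),
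\end{align*}
and let $y_1=\lambda t$ and $y_{k+1}=y_k+\beta_k-\alpha_{k+1}$. Define
\[
P_k^+(t)=(\alpha_k,y_k),\qquad P_k^-(t)=(\beta_k,y_k).
\]
Since $\sum\alpha_k=\sum\beta_k$, the points $P_1^+,P_1^-,\dots,P_5^+,P_5^-$ form, for each $t$, a closed path with respect to the forms $y$ and $x+y$.

The terms containing $b$ and $c$ in the five $y$-links and in the five $(x+y)$-links are, respectively,
\[
0,\ b,\ c,\ c-b,\ -b\qquad\text{and}\qquad 0,\ b,\ b+c,\ c,\ c-b.
\]
The entries of each list are distinct linear forms in $(b,c)$. For $0<\theta<1$, the corresponding terms of $y+\theta x$ at the ten points are distinct as well. This is because the coefficients in $y$ are integers, while those in $x$ are $0$ or $1$.

Choose $\lambda$ so that each of our forms other than $x$ is nonconstant on each of the ten segments $P_k^\pm(I)$. Then choose $(b,c)$ large and outside finitely many lines. The segments are now disjoint, and so are the ranges of different links of the same kind. The sets $I$, $b+I$ and $\{c\}$ are disjoint. Each remaining form $y+\theta x$ is injective on the union of the segments.

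Let $\Gamma^\pm=\bigcup_kP_k^\pm(I)$ and $\Gamma=\Gamma^+\cup\Gamma^-$. Let $m$ solve (3.1) with $T_k=S_k$, and put
\[
\mu=\frac1{10}\sum_{k=1}^5\big(P^+_{k*}m-P^-_{k*}m\big).
\]
This measure annihilates functions of $y$ and of $x+y$, because it is an average of closed paths. By (3.1), it also annihilates functions of $x$. We claim the following for these three directions.

\medskip

($*$) \textit{For each Lipschitz function $\varphi$ on $\Gamma$, there are a ridge sum $w$ and a number $e$ such that $\varphi-w=\pm e$ on $\Gamma^\pm$. The number $|e|$ and the Lipschitz norms of the profiles are $O(\|\varphi\|_1)$.}

\medskip

To see this, put $e=\int\varphi\,d\mu$ and
\[
\Phi(t)=\sum_{k=1}^5\big[\varphi(P_k^+(t))-\varphi(P_k^-(t))\big]-10e .
\]
Solve (3.2), and extend $g$ to $\R$ so that it vanishes on $b+I$ and at $c$. Then $\varphi-g(x)\mp e$ has zero alternating sum along each of our closed paths. Solving (2.2) for each $t$ gives Lipschitz functions of $t$ attached to the links. They define Lipschitz profiles of $y$ and of $x+y$, since the links are nonconstant affine functions with disjoint ranges. This proves ($*$).

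We add the remaining directions one at a time. Let $\ell$ be the next form, and let $\mathbf h$ be a long vector in the plane with $\ell(\mathbf h)=0$. Replace $\Gamma^\pm$ by $\Gamma^\pm\cup(\Gamma^\mp+\mathbf h)$, and replace $\mu$ by half the difference between $\mu$ and its translate. The new measure also annihilates functions of $\ell$. Every other form has disjoint ranges on $\Gamma$ and $\Gamma+\mathbf h$, so the forms not yet added remain injective.

Property ($*$) also persists. Given $\varphi$ on $\Gamma\cup(\Gamma+\mathbf h)$, first subtract a Lipschitz function of $\ell$ so that the remainder vanishes on $\Gamma+\mathbf h$. Next apply ($*$) on $\Gamma$, with profiles that vanish on the projections of $\Gamma+\mathbf h$. The remainder is now $\pm e$ on $\Gamma^\pm$ and $0$ on $\Gamma+\mathbf h$. Finally, subtract a function of $\ell$ equal to $\pm e/2$ on $\Gamma^\pm$.

After all directions have been added, shrink and translate the configuration into $Q$. Put
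\[
f_0=\big(1-L\dist(\cdot,\Gamma^+)\big)_+-\big(1-L\dist(\cdot,\Gamma^-)\big)_+,
\]
with $L$ so large that the two terms have disjoint supports. Then $1\mp f_0\ge c_0\dist(\cdot,\Gamma^\pm)$ on $Q$ for some $c_0>0$. For $\varphi\in\mathrm{Lip}(Q)$, take $w$ and $e$ from ($*$). We get
\[
(1+e)\mp(f_0+\varphi-w)\ge\big(c_0-O(\|\varphi\|_1)\big)\dist(\cdot,\Gamma^\pm),
\]
and the left side vanishes on $\Gamma^\pm$. By (C), for small $\varphi$ the measure $\mu$ is extremal for $f_0+\varphi$, and every extremal measure $\nu$ has $\nu^\pm$ carried by $\Gamma^\pm$. By ($*$), such a measure $\nu$ gives every Lipschitz function the same integral as $\mu$ does. Hence $\nu=\mu$.
\end{proof}

\bigskip

In this proof, the corners of $f_0$ hold the extremal points in place. In particular, they preserve the equality $\alpha_1=\alpha_2$, which produces the factor $2$ in (3.1). The extremal points of a smooth function move under perturbation, so the equality must then be enforced by the geometry of the configuration. Five directions in the plane make this possible.

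Let $d=2$, and choose nonzero vectors $\bu_i\perp\ba^i$.

\bigskip

\textbf{Definition 3.1.} \textit{A brick is a family of points $\mathbf o+\sum_{i\in S}\mathbf h_i$, indexed by the sets $S\subset\{1,\dots,r\}$, whose steps satisfy $\mathbf h_i\in\R\bu_i$. Two vertices whose index sets differ only in $i$ form an $i$-edge. The vertices carry signs that alternate along edges.}

\bigskip

Bricks are the standard finite obstructions to interpolation by ridge functions (see \cite{BP}). We shall glue several of them together. Since $\mathcal R$ depends only on the directions of the weights, we may normalize
\[
\ba^2\cdot\bu_1=\ba^3\cdot\bu_1=\ba^3\cdot\bu_2=1.
\]

\bigskip

\textbf{Lemma 3.2.} \textit{Let $r\ge5$. There are a finite set $J$ with signs $\epsilon_j=\pm1$ and partitions $\Pi_1,\dots,\Pi_r$ of $J$ with the following properties. The partition $\Pi_1$ consists of pairs with opposite signs. Each other partition consists of such pairs and one quadruple with signs $+,+,-,-$. Let}
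\[
Y=\big\{P\in(\R^2)^J:\ \ba^i\cdot P_j=\ba^i\cdot P_{j'}\ \text{for all $i$ and all pairs }\{j,j'\}\in\Pi_i\big\},
\]
\textit{and call the common value the level of the pair. Then:}

\textit{1) The graph on $J$ formed by all the pairs is connected.}

\textit{2) There are independent linear functionals $t_0,t_1,t_2,y$ on $Y$ such that, with $V_k=t_k\bu_1+y\bu_2$, the values of $\ba^i\cdot P_j$ on the quadruple of $\Pi_i$ are}
\[
\ba^i\cdot V_0,\quad \ba^i\cdot V_0,\quad \ba^i\cdot V_1,\quad \ba^i\cdot V_2\qquad(P\in Y,\ i\ge2).
\]

\textit{3) There is $P^*\in Y$ with $t_0=t_1=t_2=y=0$ such that its points are distinct and, for each $i$, the levels of the pairs of $\Pi_i$ are distinct and nonzero.}

\begin{proof}
Take eight \textit{main} bricks, and mark in each the vertex with empty index set, its \textit{pole}. Denote the poles by $p_1,p_2,p_3,p_4,n_1,n_2,w_1,w_2$. For a pole $z$, let $z^i$ be its neighbor along the $i$-edge. Choose the signs so that $z^i$ is positive for $z=p_1,\dots,p_4$ and negative for the other poles. Introduce the following \textit{ties} between poles.
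\[
\begin{array}{c|l}
\text{direction}&\text{ties}\\ \hline
i=1&n_1p_1,\quad n_2p_3,\quad w_1p_2,\quad w_2p_4\\
i=2&n_1p_1,\quad n_2p_3\\
i=3&n_1p_2,\quad n_2p_1\\
i=4&n_1p_2,\quad n_2p_4\\
i\ge5&n_1p_3,\quad n_2p_4
\end{array}
\]
For each tie $z\bar z$ in direction $i$, take a new \textit{auxiliary} brick, and glue the ends of one of its $i$-edges to $z^i$ and $\bar z^i$. Choose its signs so that glued vertices have opposite signs. Delete all poles and all glued vertices, and let $J$ be the set of remaining vertices.

The pairs of $\Pi_l$ are of two kinds. The first kind are the $l$-edges with both ends in $J$. For the second kind, take a vertex glued for a tie in a direction $i\ne l$, and pair its $l$-neighbor in the main brick with its $l$-neighbor in the auxiliary brick. The vertices left over are the $z^l$ for which $z$ has no tie in direction $l$. For $l=1$ there are none. For $l\ge2$ they form the quadruple, and they belong to two of the poles $p_k$ and to $w_1,w_2$.

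We use the following observation. Delete at most two vertices of the $r$-cube, and place the others in the plane so that each remaining $i$-edge is a multiple of $\bu_i$. Then the placement extends uniquely to a brick. Indeed, every remaining two-dimensional face is a parallelogram. The remaining $i$-edges correspond to the vertices of an $(r-1)$-cube with at most two vertices deleted, which is connected. So all these edges are equal as vectors. The observation follows, since the remaining vertices of the $r$-cube also form a connected graph.

For 1), note that each auxiliary brick remains connected after the deletions, and that it is joined to all neighbors in $J$ of the vertices $z^i$ glued to it. It therefore plays the part of these vertices in the main bricks. A main brick without its pole is connected, and the ties connect the eight main bricks.

For 2), let $P\in Y$. By the observation, $P$ determines all the auxiliary bricks, and hence positions for the glued vertices. The pairs of the second kind show that the observation now applies to each main brick without its pole. So $P$ determines the poles too, and $\ba^i\cdot z=\ba^i\cdot\bar z$ for each tie $z\bar z$ in direction $i$. Two poles tied in two directions coincide. Thus
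\[
n_1=p_1=p_2,\qquad n_2=p_3=p_4.
\]
The ties $n_2p_1$ and $n_1p_3$, in directions $3$ and $5$, show that all six poles are one point $V_0$. The poles $V_1=w_1$ and $V_2=w_2$ lie on the line $V_0+\R\bu_1$. Conversely, for any such $V_0,V_1,V_2$, we obtain an element of $Y$ by choosing freely all steps of the main bricks and all steps of the auxiliary bricks except the glued ones. This proves 2).

For 3), put all poles at $0$, and regard the levels as linear forms in the free steps. A pair of $\Pi_l$ corresponds either to an $l$-edge of a main brick that misses the pole, or to an $l$-edge of an auxiliary brick that misses the glued vertices. In the first case, its level is a nonzero form in the steps of that main brick alone. In the second case, it involves a free step of that auxiliary brick and of no other auxiliary brick. Different $l$-edges of one brick give different forms. So for generic steps the levels are distinct and nonzero. No two elements of $J$ lie in a common block of two different partitions, so the points are then distinct too.
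\end{proof}

\bigskip

\textbf{Theorem 3.2.} \textit{Let $r\ge5$, and let $Q\subset\R^2$ be any convex body. There is a nonempty open set $\mathcal U\subset C^2(Q)$ such that every $f\in\mathcal U$ has exactly one extremal measure, and this measure has no atoms. In particular, no $f\in\mathcal U$ has a finite alternance.}

\begin{proof}
\textbf{Step 1: the center of $\mathcal U$.} Choose an affine map $P^0:\R\to Y$ along which
\[
t_0=t,\qquad t_1=S_1t,\qquad t_2=S_2t,\qquad y=0.
\]
We may add $(K+\lambda t)P^*$ to it. Choose $\lambda$ so that the level of every pair is nonconstant in $t$. Then choose $K$ so large that the segments $P_j^0(I)$ are disjoint and, for each $i$, the values of $\ba^i\cdot P_j^0(t)$, $t\in I$, on different blocks of $\Pi_i$ lie in disjoint closed intervals. The theorem is invariant under dilations and translations of $Q$, so we may assume that the segments lie in the interior of $Q$.

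Near the $j$-th segment, write $\x=P_j^0(t)+u\mathbf n_j$, where $\mathbf n_j$ is a unit normal. Put
\[
f_0(\x)=\epsilon_j(1-u^2)\,b(t)\,c(u)
\]
there, and $f_0=0$ elsewhere. Here $b$ and $c$ are smooth functions with values in $[0,1]$. The function $b$ is supported in $(-1,1)$ and equals $1$ exactly on $[-0.8,0.8]$. The function $c$ is supported in $(-2\kappa,2\kappa)$ and equals $1$ on $[-\kappa,\kappa]$, where $\kappa$ is small.

Let $f=f_0+\varphi$, where $\varepsilon=\|\varphi\|_2$ is small. Near the $j$-th segment we also use the function $f_j=\epsilon_j(1-u^2)+\varphi$. For $P\in Y$ near $P^0(I)$,
\[
\sum_j\epsilon_jf_j(P_j)=|J|-q(P)+\Phi(P),\qquad \Phi(P)=\sum_j\epsilon_j\varphi(P_j),
\]
where $q(P)$ is the sum of the squared distances from the $P_j$ to the lines $P^0_j(\R)$.

Choose affine coordinates $(t,y,\zeta)$ on $Y$ such that $t=t_0$, $\zeta_k=t_k-S_kt_0$ for $k=1,2$, and the line $P^0(\R)$ is $\{y=0,\ \zeta=0\}$. Then $q$ is a quadratic form in $(y,\zeta)$, and it is positive definite. Indeed, if $q(P)=0$, then $P_j=P_j^0(\tau_j)$ for some numbers $\tau_j$. The levels are nonconstant and the graph of pairs is connected, so all the $\tau_j$ are equal.

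\textbf{Step 2: the perturbed curves.} We look for a constant $y$ and Lipschitz functions $\zeta,\alpha,\beta$ on $I$ that satisfy
\begin{align*}
2\alpha-\tfrac14(\alpha\circ T_1+\alpha\circ T_2)&=\Phi_t,\tag{3.3}\\
q_\zeta&=\Phi_\zeta+(\alpha\circ T_1,\ \alpha\circ T_2,\ 0,\dots,0),\tag{3.4}\\
2\beta-\beta\circ T_1-\beta\circ T_2&=\Phi_y-q_y.\tag{3.5}
\end{align*}
Here $T_k=S_k+\zeta_k$, and the partial derivatives are evaluated at $P(t)=(t,y,\zeta(t))$.

Let $\mathcal K$ be the set of $(y,\zeta)$ with $|y|\le\rho$ and $\|\zeta\|_1\le\rho$, where $\rho\le1/100$ is a small fixed number. It is convex, and compact in the uniform norm. Given $(y,\zeta)\in\mathcal K$, let $m$ solve (3.1). The functions $\Phi_t,\Phi_y,\Phi_\zeta$ have Lipschitz norms $O(\varepsilon)$ along $P(t)$. Equation (3.3) has the unique solution $\alpha=\frac12\sum_{j\ge0}4^{-j}U^j\Phi_t$, with $U$ as in Lemma 3.1, and $\|\alpha\|_1=O(\varepsilon)$.

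Denote the right side of (3.4) by $B(t)$. Define a constant $\hat y$ and a function $\hat\zeta$ by the linear equations
\[
q_\zeta(\hat y,\hat\zeta(t))=B(t),\qquad \int q_y(\hat y,\hat\zeta)\,dm=\int\Phi_y\,dm.
\]
They have a unique solution because $q$ is positive definite. Indeed, the integral of the first equation and the second equation determine $(\hat y,\int\hat\zeta\,dm)$, and the first equation then determines $\hat\zeta$. This also gives $|\hat y|+\|\hat\zeta\|_1=O(\varepsilon)$.

For small $\varepsilon$, the map $(y,\zeta)\mapsto(\hat y,\hat\zeta)$ thus sends $\mathcal K$ into itself. It is continuous, since $m$ and $\alpha$ depend continuously on $(y,\zeta)$ by compactness and uniqueness. By Schauder's theorem it has a fixed point. At this point (3.3) and (3.4) hold, and the right side of (3.5) has zero mean with respect to $m$. Lemma 3.1 provides $\beta$. The number $|y|$ and the Lipschitz norms of $\zeta,\alpha,\beta$ are all $O(\varepsilon)$.

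\textbf{Step 3: a best approximation.} For small $\varepsilon$, the values of $\ba^i\cdot P_j(t)$ on different blocks of $\Pi_i$ still lie in intervals a fixed distance apart. We define the profile $g_i$ on these intervals separately.

On the intervals of the quadruples, put
\[
g_2'(t)=\alpha(t)-\beta(t),\qquad g_3'(t+y)=\beta(t),\qquad g_i=0\quad(i\ge4).
\]
Consider the function on $(\R^2)^J$ obtained from $\sum_j\epsilon_jf_j(P_j)$ by subtracting $\epsilon_jg_i(\ba^i\cdot P_j)$ for each $i\ge2$ and each $j$ in the quadruple of $\Pi_i$. By Lemma 3.2, its restriction to $Y$ is
\[
|J|-q+\Phi-2W(t_0,y)+W(t_1,y)+W(t_2,y),\qquad W(t,y)=g_2(t)+g_3(t+y).
\]
Equations (3.3)--(3.5) say exactly that this restriction is critical at every point $P(t)$. So the full gradient at $P(t)$ is orthogonal to $Y$. It is therefore a linear combination of the gradients of the functionals
\[
\epsilon_j\,\ba^i\cdot P_j+\epsilon_{j'}\,\ba^i\cdot P_{j'},\qquad\{j,j'\}\in\Pi_i,
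\]
which define $Y$. Choose the coefficients $\lambda_{i,j,j'}(t)$ by a fixed linear rule. The gradient has Lipschitz norm $O(\varepsilon)$ as a function of $t$, and hence so do the coefficients.

The level $\ba^i\cdot P_j(t)$ of a pair is bi-Lipschitz in $t$, uniformly for small $\varepsilon$. On its range, put
\[
g_i'(\ba^i\cdot P_j(t))=\lambda_{i,j,j'}(t).
\]
Integrate on each interval, starting from the value $0$, and let $v=\sum_ig_i(\ba^i\cdot\x)$. By construction,
\begin{equation*}
\nabla(f_j-v)(P_j(t))=0\qquad(j\in J,\ t\in I).\tag{3.6}
\end{equation*}
Hence $\epsilon_j(f_j-v)$ is a constant $e_j=1+O(\varepsilon)$ on the curve $P_j(I)$. Adding a constant to $g_i$ on the interval of a pair $\{j,j'\}$ changes $e_j$ and $e_{j'}$ by opposite amounts. By connectedness, additions of size $O(\varepsilon)$ make all the $e_j$ equal to one number $e$. Extend the profiles to $C^1$ functions on $\R$ such that $g_i$ and $g_i'$ have Lipschitz norms $O(\varepsilon)$.

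Let $R_j$ be the rectangle $|t|<0.9$, $|u|<\kappa$ about the $j$-th segment. Outside these rectangles, $|f_0|$ is bounded by a constant less than $1$, so $|f-v|<e$ there. Each cross-section $t=\text{const}$ of $R_j$ meets the curve $P_j(I)$. On this cross-section, $\epsilon_j(f_j-v)$ is strictly concave, and by (3.6) it takes its maximum $e$ on the curve. Therefore, on $R_j$,
\[
-e<\epsilon_j(f-v)\le\epsilon_j(f_j-v)\le e.
\]
Thus $\|f-v\|\le e$. The value $e$ is attained by $\epsilon_j(f-v)$ in $R_j$ only on the curve $P_j(I)$. It is attained at $P_j(t)$ whenever $|t|\le0.76$, since $f=f_j$ there.

\textbf{Step 4: the extremal measure.} Put
\[
\mu=\frac1{|J|}\sum_{j\in J}\epsilon_j\,P_{j*}m.
\]
In each projection of $\mu$, the contributions of a pair cancel by the definition of $Y$, and those of the quadruple cancel by (3.1). So $\mu$ is annihilating. By Step 3 and (C), it is extremal for $f$.

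By (C) again, every extremal measure has the form $\sum_j\epsilon_jP_{j*}m_j$ with nonnegative measures $m_j$ on $I$. Its projection on the interval of a pair $\{j,j'\}$ vanishes, which gives $m_j=m_{j'}$. By connectedness, all the $m_j$ are equal. The quadruple of $\Pi_2$ then shows that their common value satisfies (3.1). By Lemma 3.1 it equals $m/|J|$. Hence $\mu$ is the only extremal measure, and it has no atoms.
\end{proof}

\bigskip

The second assertion of Theorem 2.1 fails on these open sets as well.

\bigskip

\textbf{Corollary 3.1.} \textit{Let $\sigma$ be locally Lipschitz, and let $\mathcal U$ be the open set constructed in Theorem 3.1 or Theorem 3.2. The functions in $\mathcal U$ that have a best approximation in $\mathcal N(\sigma)$ form a set of first category.}

\begin{proof}
Let $\mathcal N_L$ be the set of networks with at most $L$ neurons and with coefficients and thresholds in $[-L,L]$. It is a finite union of Lipschitz images of cubes. So it is compact in $C(Q)$ and has Hausdorff dimension at most $2L$. The set $Z_L$ of functions having a best approximation that lies in $\mathcal N_L$ is therefore closed.

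Suppose that $Z_L$ contains a ball about some $f\in\mathcal U$, and let $\mu$ be the extremal measure of $f$. By construction, some form $\ba^i\cdot\x$ takes infinitely many values on the support of $\mu$. For every small polynomial $g$, the function $f+g(\ba^i\cdot\x)$ lies in $Z_L$ and has the same error and extremal measure as $f$. By (C), some network in $\mathcal N_L$ equals $f+g(\ba^i\cdot\x)\mp E(f)$ on the support of $\mu^\pm$. So the restriction of $\mathcal N_L$ to the support of $\mu$ contains balls of arbitrarily large finite dimension, which is impossible. Hence each $Z_L$ is nowhere dense in $\mathcal U$.
\end{proof}

\bigskip

\textbf{Remark.} Theorems 3.1 and 3.2 concern attainment of the error. They do not prevent $E(f)$ from being a supremum over finite configurations, as in Golomb's formula. They show that on an open set of functions no single finite configuration gives its value. For smooth functions, several cases are left open. We do not know whether a finite alternance is typical in $C^2$ for three or four weights in the plane, or for three or more linearly independent weights. The table in Lemma 3.2 needs five directions. We also do not know whether Theorem 2.1 holds in $C^k$ for $k\ge3$, since the perturbations in Lemma 2.2 need not be small in these norms.

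\bigskip

\end{document}
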